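# Amplification by Relabeling: From Edge to Node Differential Privacy via Pseudonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling amplifies the privacy of locally randomized reports when each report concerns one person. When reports concern *pairs* of people, a shuffle destroys the graph that the analyst wants to study. The graph survives if one only replaces the people's names by random pseudonyms. We ask whether this much weaker operation amplifies privacy, and show that it does so up to a sharp threshold.

Suppose every pair among $n$ users is reported through an $\varepsilon_0$-private randomizer. For small $\varepsilon_0$, relabeling protects a pair as well as shuffling all $\binom n2$ reports, and it protects all the pairs of one user with parameter $O(\varepsilon_0\sqrt{\log(1/\delta)})$. Amplification by a polynomial factor persists, on every graph, up to $\varepsilon_0=\sqrt{2\log n/n}$. Beyond that point it disappears for randomized response, whose node-privacy curve we determine up to factors $n^{o(1)}$. As a corollary, flipping edges and erasing names is a rate-optimal node-private way to release a graph in cut distance.

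## 1 Introduction

Much sensitive data describes relationships, such as who has met, paid or written to whom. Two simple precautions are available to someone who collects such data. Each relationship can be reported through randomized response, and the names of the participants can be removed. The first precaution gives differential privacy for one relationship, but the guarantee weakens when it is composed over all of a person's relationships. The second gives no differential privacy by itself.

For data about individuals, these two precautions reinforce each other. Erlingsson, Feldman, Mironov, Raghunathan, Talwar and Thakurta [EFM+19] proved that shuffling $n$ locally private reports divides the privacy parameter by roughly $\sqrt n$. Equivalently, any statistic of the reports that is invariant under *all* permutations is far more private than the reports themselves.

Graph statistics do not have that much symmetry. Spectra, subgraph counts and optimal cut values are invariant under renaming the users, which accounts for only $n!$ of the $\binom n2!$ permutations of the reports. Every nontrivial renaming moves at least $n-2$ reports at once, and it keeps all the reports about one user linked together.

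In this work we determine when this smaller symmetry suffices. Informally, the reports about a user carry up to $n\varepsilon_0^2/2$ nats of evidence, and a pseudonym has $\log n$ nats of entropy. We show that comparing these two quantities gives the exact threshold for amplification, whatever the rest of the graph looks like.

### 1.1 Background and related work

**Amplification by shuffling.** The results of [EFM+19] and Cheu et al. [CSU+19] were sharpened by the privacy blanket of Balle et al. [BBGN19] and the clone reduction of Feldman et al. [FMT21]. These theorems do not apply to the rows of an adjacency matrix, because one user affects every row and a renaming also permutes the columns. Balle et al. [BBG23] analyze a shuffler that permutes each row of an array independently and then each column, which does not preserve a graph.

**Anonymized networks.** Removing names is vulnerable to well-known attacks [BDK07, NS09], and Hay et al. [HMJ+07] proposed combining it with random edge perturbation. The graph matching literature gives sharp thresholds for recovering the names in correlated *random* graphs [CK16, WXY22]. Differential privacy must instead hold for every graph, and it must exclude tests that recover no names at all.

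**Private graph analysis.** Randomized response on pairs is the basic tool for local edge privacy [IMC21]. Imola et al. [IMC22] count subgraphs by shuffling specially constructed reports, one per user, to which the usual theorems apply. Node privacy [KNRS13] was brought to the local model by Raskhodnikova et al. [RSWZ26]. They observe that no general amplification theorem holds in their model, where a randomizer sees a whole adjacency list. We show that one does hold when each report concerns a single pair.

### 1.2 Our contributions

With names attached, composition makes the reports $(\varepsilon,\delta)$-node private when $\varepsilon_0$ is of order $\varepsilon/\sqrt{n\log(1/\delta)}$ (see [RSWZ26, Appendix E]). We know of no better earlier guarantee for the relabeled reports.

**Amplification at the full rate.** Let $\delta\le 1/n$ and $\varepsilon_0\le 1/\sqrt{n\log(1/\delta)}$. Relabeling then gives edge privacy $O(\varepsilon_0\sqrt{\log(1/\delta)}/n)$ and node privacy $O(\varepsilon_0\sqrt{\log(1/\delta)})$. The latter improves on composition by a factor $\sqrt n$. Both follow from a bound for arbitrary transitive permutation groups.

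**A sharp threshold.** Write $n\varepsilon_0^2/2=\gamma\log n$. Our main result implies that for every $\gamma<1$ the relabeled reports are $(n^{-\Omega(1)},n^{-\Omega(1)})$-node private. For randomized response and constant $\varepsilon\le1$, the best possible $\delta$ is
$$\delta=n^{-(1-\gamma)^2/(4\gamma)+o(1)},$$
and we also find the exponent for polynomially small $\varepsilon$. For every $\gamma>1$, randomized response has no node privacy and no amplification of its edge privacy.

**Optimal release of dense graphs.** Relabeled randomized response approximates every graph to within $O(1/\sqrt{\log n})$ in cut distance, even with $\varepsilon=n^{-0.49}$ and $\delta=n^{-100}$. We show that no node-private algorithm has a better rate, even with $\varepsilon=\log n$ and $\delta=1/10$. Earlier node-private graphon estimators [BCS15, CDd+24] aim at the stronger $L_2$ distance for graphs drawn from a model, and are built on the exponential mechanism.

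### 1.3 Organization of the paper

Section 2 fixes notation and states two lemmas. Section 3 proves the full-rate bound. Section 4 proves the main theorem, the matching lower bounds and the result on cut distance. Section 5 discusses limitations.

## 2 Technical Preliminaries and Background

**Notation:** Logarithms are natural, and $t_+=\max\{t,0\}$. A dataset $x$ assigns a value $x_{uv}$ in a domain $\mathcal D$ to each unordered pair of distinct users in $[n]$. Graphs are the case $\mathcal D=\{0,1\}$. A permutation $\pi$ of $[n]$ acts by $(\pi x)_{\pi(u)\pi(v)}=x_{uv}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Differential privacy:** We write $P\approx_{(\varepsilon,\delta)}Q$ if $P(A)\le e^\varepsilon Q(A)+\delta$ for all events $A$, and likewise with $P$ and $Q$ exchanged. The least $\delta$ in the first inequality is $\sum_z(P(z)-e^\varepsilon Q(z))_+$. Such inequalities are preserved by post-processing and by taking mixtures. Chaining two of them gives parameters $(\varepsilon_1+\varepsilon_2,\ \delta_1+e^{\varepsilon_1}\delta_2)$.

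**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*edge private* if $\mathcal A(x)\approx_{(\varepsilon,\delta)}\mathcal A(x')$ whenever $x$ and $x'$ differ on one pair. It is $(\varepsilon,\delta)$-*node private* if this holds whenever all the pairs on which they differ contain a common user.

Throughout, $R$ is a randomizer on $\mathcal D$ with finite range such that $R(a)\approx_{(\varepsilon_0,0)}R(a')$ for all $a,a'$. *Randomized response* is the randomizer that flips a bit with probability $q=1/(1+e^{\varepsilon_0})$. We study the following algorithm.

> **Algorithm 1** ($\mathcal A_{\rm rel}$): Local responses with relabeling
> 1. For every pair, independently, draw $y_{uv}\sim R(x_{uv})$.
> 2. Draw a uniform permutation $\pi$ of $[n]$ and return $\pi y$.

**Lemma 2 (Composition [BS16]).** *Let $P$ and $Q$ be product distributions that differ in at most $t$ factors, with corresponding factors $(\varepsilon_0,0)$-close. Put $\rho_t=t\varepsilon_0^2/2$. Then for all $\theta,k>0$,*
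$$\mathbb E_P[(P/Q)^\theta]\le e^{\theta(1+\theta)\rho_t}\qquad\text{and}\qquad P\approx_{(\rho_t+2\sqrt{\rho_tk},\ e^{-k})}Q.$$

The next lemma is an approximate form of the Bayes argument in [EFM+19].

**Lemma 3.** *Let $I$ be uniform on a set of size $m$, and let $X$ have law $Q_i$ given $I=i$. Suppose $Q_i(A)\le BQ_j(A)+\delta$ for all $i,j,A$. Put $w_i=\Pr[I=i\mid X]$, call $i$ heavy if $w_i>2B/m$ and light otherwise, and let $h=\sum_{i\text{ heavy}}w_i$. Then $\mathbb E h=\Pr[I\text{ is heavy}]\le2\delta$.*

*Proof.* Let $Q$ be the average of the $Q_j$. Index $i$ is heavy exactly on the event $A_i=\{Q_i>2BQ\}$. Averaging the hypothesis over $j$ gives $Q_i(A_i)\le BQ(A_i)+\delta\le Q_i(A_i)/2+\delta$. Hence $Q_i(A_i)\le 2\delta$ for every $i$. ∎

## 3 Amplification at the Full Rate

We begin with the high-noise regime, where the argument applies to any symmetry group. Let $\Gamma$ be a group of permutations of $M$ indices. The algorithm $\mathcal A_\Gamma$ applies $R$ independently to $M$ data values and permutes the reports by a uniform element of $\Gamma$.

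**Theorem 4 (Amplification by symmetry).** *Suppose any index can be sent to any other by an element of $\Gamma$ that moves at most $s$ indices. Let $\varepsilon_0\le1$, $k>0$ and $\lambda=\min\{2s\varepsilon_0,\ 2s\varepsilon_0^2+3\varepsilon_0\sqrt{sk}\}$. If $x$ and $x'$ differ at one index, then $\mathcal A_\Gamma(x)\approx_{(\varepsilon,\delta)}\mathcal A_\Gamma(x')$ with*
$$\varepsilon=48\,\varepsilon_0e^{\lambda/2}\sqrt{k/M},\qquad\delta=96\,\varepsilon_0e^{-k}.$$

For bounded $\lambda$ this is the usual rate for a uniform shuffle of $M$ reports. No subgroup can do better than the uniform shuffle, since the output of $\mathcal A_\Gamma$ determines the multiset of reports. The proof uses a blanket decomposition [BBGN19] to split the noise into two parts. One part hides the location of the changed index and the other hides its value.

*Proof.* Let $e_0$ be the changed index. Put $R_0=R(x_{e_0})$ and $\ell=R(x'_{e_0})/R_0$, so that $|\ell-1|\le2\varepsilon_0$. Let $R^\star(a)$ output a new symbol $\star$ with probability $1/6$, and output $z$ with probability $R(a)(z)-R_0(z)/6$. The latter is at least $R(a)(z)/2$. So the likelihood ratios of $R^\star$ are at most $1+2(e^{\varepsilon_0}-1)\le e^{2\varepsilon_0}$.

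Generate $Z\sim\mathcal A_\Gamma(x)$ in two stages. First run the algorithm with $R^\star$ and a uniform $g\in\Gamma$, obtaining $Z^\star$. Then replace each $\star$ by an independent sample from $R_0$. Let $J=g(e_0)$ and $w_j=\Pr[J=j\mid Z^\star]$.

We first bound $w$. Choose $g_0\in\Gamma$ that sends $j$ to $j'$ and moves at most $s$ indices. If $g$ is uniform subject to $g(e_0)=j$, then $g_0g$ is uniform subject to $g_0g(e_0)=j'$. The datasets $gx$ and $g_0gx$ differ in at most $s$ places. By Lemma 2 or by basic composition, the laws of $Z^\star$ given $J=j$ and given $J=j'$ are $(\lambda,e^{-k})$-close. Lemma 3 with $B=e^\lambda$ then gives $\mathbb Eh\le2e^{-k}$, and $\sum_{j\text{ light}}w_j^2\le2e^\lambda/M$.

The likelihood ratio of $\mathcal A_\Gamma(x')$ to $\mathcal A_\Gamma(x)$ is $\Lambda=\mathbb E[\ell(Z_J)\mid Z]$. The report of $e_0$ has law $R_0$ whether or not it was starred, so the event $Z_J^\star=\star$ is independent of $(g,Z)$. Also, $J$ and $Z$ are independent given $Z^\star$. Therefore
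$$\Lambda-1=6\,\mathbb E\big[\mathbf 1\{Z^\star_J=\star\}(\ell(Z_J)-1)\mid Z\big]=\mathbb E[\Xi\mid Z],\qquad \Xi=6\sum_{j:\,Z_j^\star=\star}w_j(\ell(Z_j)-1).$$

Given $Z^\star$, the terms of $\Xi$ are independent, centered and bounded by $12\varepsilon_0w_j$. By Hoeffding's inequality, the sum of the light terms exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-k}$, and it never exceeds $12\varepsilon_0$. The heavy terms contribute at most $12\varepsilon_0h$. By Jensen's inequality,
$$\mathbb E(|\Lambda-1|-\varepsilon/2)_+\le\mathbb E(|\Xi|-\varepsilon/2)_+\le48\varepsilon_0e^{-k}=\delta/2.$$
So the two output laws $P,P'$ satisfy $|P'(A)-P(A)|\le(\varepsilon/2)P(A)+\delta/2$. This proves the claim when $\varepsilon\le1$. When $\varepsilon>1$ it follows from $\varepsilon_0\le 1$. ∎

**Corollary 5.** *Let $n$ be sufficiently large, $\delta\le1/n$ and $\varepsilon_0\le1/\sqrt{n\log(1/\delta)}$. Then $\mathcal A_{\rm rel}$ is $(O(\varepsilon_0\sqrt{\log(1/\delta)}/n),\delta)$-edge private and $(O(\varepsilon_0\sqrt{\log(1/\delta)}),\delta)$-node private.*

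*Proof.* Any pair can be sent to any other by moving at most four users. Apply Theorem 4 with $M=\binom n2$, $s=4n$ and $k=3\log(1/\delta)$, so that $\lambda=O(1)$. For node privacy, chain at most $n-1$ changes of one pair. The total $\varepsilon$ is $O(n^{-1/2})$, so the total additive term is $O(n\delta^3)\le\delta$. ∎

## 4 Privacy Amplification via Relabeling

When $n\varepsilon_0^2$ is of order $\log n$, the factor $e^{\lambda/2}$ in Theorem 4 is a power of $n$, and the theorem misses the threshold. To state the sharp result, put
$$\rho=n\varepsilon_0^2/2,\qquad\psi_\theta(T)=T^{-\theta}e^{\theta(1+\theta)\rho},\qquad\tau(T)=\inf_{\theta>0}\psi_\theta(T).$$
The function $\tau$ is nonincreasing, and $\tau(T)=\exp(-(\log T-\rho)^2/(4\rho))$ for $T\ge e^\rho$. If $P$ and $Q$ are as in Lemma 2 with $t\le n$, Markov's inequality gives
$$P[P/Q>T]\le\tau(T).\tag{1}$$

**Theorem 6 (Amplification by relabeling).** *Let $n\ge3$, $k\ge\log n$, $0<\varepsilon\le1$ and $T=10^{-7}\varepsilon n/k^4$. Suppose $\psi_\theta(T)\le\varepsilon/12$ for some $\theta\in(0,1]$, and put $\delta_0=k\tau(T)+e^{-k}$. Then $\mathcal A_{\rm rel}$ is $(\varepsilon,O(\delta_0))$-node private and $(\varepsilon_0\varepsilon,O(\varepsilon_0\delta_0))$-edge private.*

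Roughly, a user remains protected unless their labeled reports would have produced a likelihood ratio of about $\varepsilon n$.

One could try to reveal the names of all users outside a small set $S$, and treat the reports between $S$ and its complement as independent rows. But the reports inside $S$ also carry information about the names. They are negligible only if $|S|$ is below about $\sqrt n$, and this loses a factor of two in the threshold for $\rho$.

We avoid this loss by combining two known techniques, each of which moves very few users. Following [EFM+19], we swap the target with one random user $I$. The displaced row of $I$ could reveal where the target went, so we hide that row among clones, following [FMT21]. Only constant privacy is needed for the displaced row, so $O(k)$ clones suffice. The pairs inside $S$ that touch so few users are negligible even when $|S|=n/\mathrm{poly}(k)$.

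Set $\eta=\varepsilon/12$ and $m=\lfloor n/(600k^3)\rfloor$. The hypothesis of Theorem 6 forces $T\ge12e^\rho$. Hence $\rho\le\log n\le k$ and $n\ge10^8k^4$, which give
$$\varepsilon_0^2\le\frac{2k}n\le10^{-7},\qquad12\le T\le\frac{\eta m}{270k},\qquad4m\le n-2.\tag{2}$$

> **Algorithm 2** ($\mathcal A_{\rm hide}$): One swap, with the displaced user hidden
>
> *Input:* a dataset $x$, a user $v$, and disjoint sets $U,V\subseteq[n]\setminus\{v\}$ of size $m$.
> 1. Draw $I$ uniformly from $U$. Let $x^I$ be $x$ with the names $v$ and $I$ exchanged.
> 2. For every pair, independently, draw $y_{uu'}\sim R(x^I_{uu'})$.
> 3. Draw a uniform permutation $\sigma$ of $V\cup\{v\}$, fixing all other users, and return $\sigma y$.

Write $S=U\cup V\cup\{v\}$ and $S^c=[n]\setminus S$.

**Theorem 7 (Amplification by a hidden swap).** *Assume the hypotheses of Theorem 6. If $x$ and $x'$ differ only on pairs joining $v$ to $S^c$, then $\mathcal A_{\rm hide}(x)\approx_{(\varepsilon/2,O(\delta_0))}\mathcal A_{\rm hide}(x')$. If they differ on just one such pair, the outputs are also $(\varepsilon_0\varepsilon,O(\varepsilon_0\delta_0))$-close.*

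*Proof.* The *row* at $u\in S$ is the list of reports on the pairs joining $u$ to $S^c$. Put $P_u=\bigotimes_{o\in S^c}R(x_{uo})$, and define $P'_v$ in the same way from $x'$.

Split the output into $Y$, the rows at $U$, and $X$, everything else. Given $I=i$, these parts are independent. In $Y$, the row at $i$ has law $P_v$ or $P'_v$, and the row at each $u\ne i$ has law $P_u$. The law $Q_i$ of $X$ given $I=i$ is the same for $x$ and $x'$.

*Step 1: $X$ says little about $I$.* We claim that for all $i,j\in U$ and all events $A$,
$$Q_i(A)\le3e^2Q_j(A)+O(\delta_0).\tag{3}$$
Before $\sigma$ is applied, $X$ has three independent parts: the reports inside $S^c$, the reports inside $S$, and the rows at $V\cup\{v\}$. The row at $v$ has law $P_i$ in the experiment defining $Q_i$, and law $P_j$ in the one defining $Q_j$. We modify both experiments in the same way.

Let $p=8k/m$, so that $1/(2p)\ge T$ by (2). For $u\in V$, let $H_u$ be the normalization of $(P_u-pP_i-pP_j)_+$. Replace the law $P_u$ of the row at $u$ by
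$$\tilde P_u=pP_i+pP_j+(1-2p)H_u.$$
If $\beta_u$ is the total mass of $(pP_i+pP_j-P_u)_+$, then $P_u-\tilde P_u=\beta_uH_u-(pP_i+pP_j-P_u)_+$. So this replacement costs at most $\beta_u$ in total variation. By (1),
$$\beta_u\le\sum_z\big(pP_i(z)-P_u(z)/2\big)_++\sum_z\big(pP_j(z)-P_u(z)/2\big)_+\le2p\,\tau(T).$$
The cost over all of $V$ is at most $16k\tau(T)$.

Let $K\subseteq V$ be the set of users whose row is drawn from one of the first two components of $\tilde P_u$. Its law is the same in both experiments, and $|K|$ is binomial with mean $16k$. By Chernoff bounds, $8k\le|K|\le32k$ except with probability $2e^{-2k}$. Condition on such a $K$.

Next, overwrite with one fixed element of $\mathcal D$ the data on all pairs *inside $S$* that meet $K\cup\{v,i,j\}$. There are at most $t=70km$ such pairs, and (2) gives $t\varepsilon_0^2/2\le70k^2m/n\le1/(8k)$. By Lemma 2, each experiment is $(1,e^{-k})$-close to its overwritten version.

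The datasets $x^i$ and $x^j$ agree on pairs avoiding $\{v,i,j\}$. So the data inside $S$ is now the same in both experiments, and it is invariant under permutations of $K\cup\{v\}$. Preceding $\sigma$ by a uniform permutation of $K\cup\{v\}$ does not change the output law. Hence both outputs are the same post-processing of the number $N$ of rows at $K\cup\{v\}$ that were drawn from the component $P_i$.

With $N_0\sim{\rm Bin}(|K|,1/2)$, we have $N=N_0+1$ in the first experiment and $N=N_0$ in the second. The likelihood ratio at $N$ is $N/(|K|+1-N)$. In the first experiment it is at most $3$ unless $N_0\ge3|K|/4$, which has probability at most $e^{-|K|/8}\le e^{-k}$. Chaining these comparisons and averaging over $K$ proves (3).

Let $w_i=\Pr[I=i\mid X]$. By (3) and Lemma 3, light indices have $w_i\le45/m$, and the heavy mass $h$ satisfies $\mathbb Eh=O(\delta_0)$.

*Step 2: changing many pairs.* Fix $X$. In the rest of the proof, expectations are over $Y\sim\bigotimes_{u\in U}P_u$. Relative to this measure, the conditional laws of $Y$ under $x$ and $x'$ have densities
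$$F=\sum_{i\in U}w_i\ell_i,\qquad F'=\sum_{i\in U}w_i\ell'_i,\qquad\text{where }\ \ell_i=\frac{P_v(Y_i)}{P_i(Y_i)},\quad\ell'_i=\frac{P'_v(Y_i)}{P_i(Y_i)}.$$
The $\ell_i$ are independent with mean one. By (1) and Lemma 2,
$$\mathbb E(\ell_i-T)_+\le\tau(T)\le\eta,\qquad\mathbb E\min\{\ell_i,T\}^2\le T^{1-\theta}\,\mathbb E\ell_i^{1+\theta}\le T\eta.\tag{4}$$
The same holds for the $\ell'_i$.

Suppose $h\le1/2$. Let $G=\sum_{i\text{ light}}w_i\min\{\ell_i,T\}$, and define $G'$ likewise. The summands lie in $[0,\kappa]$, where $\kappa=45T/m\le\eta/(6k)$. By (4), ${\rm Var}\,G\le\kappa\eta$ and $(1-h)(1-\eta)\le\mathbb EG\le1-h$. Bernstein's inequality gives
$$\Pr[|G-\mathbb EG|>\eta]\le2e^{-3\eta/(8\kappa)}\le2e^{-2k}.\tag{5}$$
Outside an event of probability $4e^{-2k}$, both $G$ and $G'$ therefore lie between $(1-h)(1-3\eta)$ and $(1-h)(1+2\eta)$. In that case $G\le e^{6\eta}G'=e^{\varepsilon/2}G'$.

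Since $\mathbb EG^2\le2$, Cauchy–Schwarz yields $\mathbb E(G-e^{\varepsilon/2}G')_+\le3e^{-k}$. Also $F\ge G$, $F'\ge G'$ and $\mathbb E(F-G)\le h+\tau(T)$. Thus
$$\mathbb E(F-e^{\varepsilon/2}F')_+\le2h+\tau(T)+3e^{-k}.$$
This inequality is trivial when $h>1/2$. The law of $X$ is the same under both datasets, so averaging over $X$ and exchanging the roles of $x$ and $x'$ proves the first assertion.

*Step 3: changing one pair.* If only the pair $\{v,o\}$ changes, write $\ell_i=\ell_i^\circ g_i$ and $\ell'_i=\ell_i^\circ g'_i$, where $g_i,g'_i$ are the factors for column $o$. These factors have mean one, lie in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$, and are independent of $\ell_i^\circ$. In particular $|g_i-g'_i|\le3\varepsilon_0$. The bounds (4) also hold for $\ell_i^\circ$. Put
$$G^\circ=\sum_{i\text{ light}}w_i\min\{\ell_i^\circ,T\},\qquad D=\sum_{i\text{ light}}w_i\min\{\ell_i^\circ,T\}(g_i-g'_i).$$
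Then $\mathbb E|F-F'-D|\le3\varepsilon_0(h+\tau(T))$.

The summands of $D/(3\varepsilon_0)$ are independent, centered and bounded by $\kappa$, with total variance at most $\kappa\eta\le 1$. So (5) applies to both $G^\circ$ and $D/(3\varepsilon_0)$. If $h\le1/2$, then outside an event of probability $4e^{-2k}$ we have $F'\ge e^{-\varepsilon_0}G^\circ\ge1/4$ and $D\le3\varepsilon_0\eta\le\varepsilon_0\varepsilon F'$. Applying Cauchy–Schwarz on the exceptional event gives
$$\mathbb E(F-e^{\varepsilon_0\varepsilon}F')_+\le3\varepsilon_0\big(2h+\tau(T)+2e^{-k}\big).$$
This also holds for $h>1/2$, because $\mathbb E|F-F'|\le3\varepsilon_0$. Averaging over $X$ as before finishes the proof. ∎

*Proof of Theorem 6.* A uniform relabeling of the output of $\mathcal A_{\rm hide}(x)$ has the law of $\mathcal A_{\rm rel}(x)$. So the conclusions of Theorem 7 hold for $\mathcal A_{\rm rel}$, for every choice of $v,U,V$. For edge privacy, choose $U$ and $V$ to avoid the changed pair.

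For node privacy at $v$, choose four disjoint sets $U_1,V_1,U_2,V_2$ of size $m$ that avoid $v$. Let $x''$ agree with $x$ on the pairs joining $v$ to $U_1\cup V_1$, and with $x'$ elsewhere. Apply Theorem 7 to $x,x''$ with $U_1,V_1$, and to $x'',x'$ with $U_2,V_2$. Chaining the two bounds gives the claim. ∎

### 4.1 The threshold and matching lower bounds

Let $\delta_n(\varepsilon)$ be the least $\delta$ for which $\mathcal A_{\rm rel}$ with randomized response is $(\varepsilon,\delta)$-node private. For $0<\gamma<1$ define
$$b(a)=\frac{(1-a-\gamma)^2}{4\gamma},\qquad a_*=\begin{cases}1/2-\gamma&\text{if }\gamma\le1/4,\\(1-\sqrt\gamma)^2&\text{if }\gamma\ge1/4.\end{cases}$$

**Theorem 8 (The privacy curve).** *Fix $\gamma>0$ and $a\ge0$, and let $n\varepsilon_0^2/2=(\gamma+o(1))\log n$.*

1. *If $\gamma<1$ and $a<a_*$, then $\delta_n(n^{-a})=n^{-b(a)+o(1)}$.*
2. *If $\gamma<1$ and $a>a_*$, then $\delta_n(n^{-a})$ and $\delta_n(0)$ are both $n^{-a_*+o(1)}$.*
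3. *If $\gamma>1$, then $\delta_n(\varepsilon)\to1$ for every fixed $\varepsilon$. Moreover, some two graphs differing in one edge give outputs at total variation distance $(1-o(1))\tanh(\varepsilon_0/2)$, asymptotically the same as without relabeling.*

*The upper bounds in parts 1 and 2 hold for every $\varepsilon_0$-private randomizer.*

The lower bounds for node privacy compare the empty graph with a star. Their likelihood ratio resembles the partition function of the random energy model, and the values $\gamma=1/4$ and $\gamma=1$ correspond to known transitions of that model [BKL02].

*Proof.* *Upper bound in part 1.* Take $\varepsilon=n^{-a}$, $k=\log^2n$ and $\theta=\min\{1,\gamma^{-1/2}-1\}$. Then $a_*=\theta/(1+\theta)-\theta\gamma$ and $T=n^{1-a-o(1)}$, so
$$\psi_\theta(T)=\varepsilon\cdot n^{-(1+\theta)(a_*-a)+o(1)}.$$
Theorem 6 applies, with $\delta_0=n^{-b(a)+o(1)}$. Since $\tau\le\psi_\theta$, this also shows that $b(a)>a$.

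*Lower bound in part 1.* Let $\mu_0$ and $\mu_u$ be the laws of the labeled reports on the empty graph and on the spanning star centered at $u$. Then
$$L_u:=\mu_u/\mu_0=e^{\varepsilon_0(2\deg(u)-n+1)},$$
where the degree is taken in the reported graph. After relabeling, the empty graph still has output law $\mu_0$, and the star has density $\Lambda=\frac1n\sum_uL_u$ with respect to it.

The variable $\log L_u$ has mean $(\gamma+o(1))\log n$ under $\mu_u$ and the opposite mean under $\mu_0$. Its variance is $(2\gamma+o(1))\log n$ under both. The de Moivre–Laplace tail estimate is valid at $O(\sqrt{\log n})$ standard deviations [Bol01, Chapter 1]. For fixed $t>\gamma$ it gives
$$\mu_u[L_u\ge n^{t+o(1)}]=n^{-(t-\gamma)^2/(4\gamma)+o(1)},\qquad\mu_0[L_u\ge n^t]=n^{-(t+\gamma)^2/(4\gamma)+o(1)}.\tag{6}$$

Define $L_w^{(u)}$ and $\Lambda^{(u)}$ in the same way on the $(n-1)$-vertex graph obtained by deleting $u$. Under $\mu_0$ they are independent of $L_u$, and $L_w=e^{\pm\varepsilon_0}L_w^{(u)}$. Let $B_u$ be the event that $\Lambda^{(u)}\ge e^{-2\varepsilon}$ and $\max_wL_w^{(u)}\le\varepsilon n$.

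We claim $\mu_0(B_u)\to1$. Let $A=\{\Lambda^{(u)}<e^{-2\varepsilon}\}$. The upper bound for $n-1$ users gives $\mu_0(A)\le e^{-\varepsilon}\mu_0(A)+n^{-b(a)+o(1)}$, so $\mu_0(A)\le n^{a-b(a)+o(1)}\to0$. By (6) and a union bound, the second condition also fails with probability at most $n^{a-b(a)+o(1)}$.

The events $A_u=B_u\cap\{L_u\ge10\varepsilon n\}$ are disjoint. Since $a<1/2$, we have $\varepsilon_0+1/n=o(\varepsilon)$. So on $A_u$, for large $n$,
$$\Lambda-e^\varepsilon\ge L_u/n+(1-3\varepsilon)-(1+2\varepsilon)\ge L_u/(2n).$$
Summing over $u$ and using (6),
$$\delta_n(\varepsilon)\ge\mathbb E_{\mu_0}(\Lambda-e^\varepsilon)_+\ge\tfrac12\,\mu_0(B_1)\,\mu_1[L_1\ge10\varepsilon n]=n^{-b(a)+o(1)}.$$

*Part 2.* For $\varepsilon\le1$ we have $\delta_n(\varepsilon)\le\delta_n(0)\le\delta_n(\varepsilon)+2\varepsilon$, so it suffices to estimate $\delta_n(0)$. Letting $a$ increase to $a_*$ in part 1 gives $\delta_n(0)\le n^{-a_*+o(1)}$. If $\gamma\ge1/4$, it also gives the lower bound, because then $b(a_*)=a_*$.

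Suppose $\gamma<1/4$, and work under $\mu_0$. Let $\xi_u$ be $\min\{L_u,n^{1/2+\gamma}\}$ minus its mean, and let $\xi=\frac1n\sum_u\xi_u$. By (6),
$$\mathbb E|\Lambda-1-\xi|\le2\mu_1[L_1\ge n^{1/2+\gamma}]=n^{-1/(16\gamma)+o(1)},$$
and $1/(16\gamma)>a_*$. We also have ${\rm Var}\,\xi_u=n^{2\gamma+o(1)}$. Here the upper bound is Lemma 2 with $\theta=1$, and the lower bound is (6) at $t=3\gamma<1/2+\gamma$.

The $\xi_u$ are increasing functions of independent edges, so Harris's inequality makes their covariances nonnegative. Hence $\mathbb E\xi^2\ge n^{-2a_*-o(1)}$. Each edge affects only two of them, so Finner's inequality [Fin92] gives $\mathbb E\prod_uf(\xi_u)\le\prod_u(\mathbb Ef(\xi_u)^2)^{1/2}$ for every $f\ge0$. Consequently
$$\mathbb Ee^{t\xi}\le\exp(2t^2\,{\rm Var}\,\xi_1/n)\qquad\text{for }|t|\le n^{a_*}/2,$$
which implies $\mathbb E\xi^4\le n^{-4a_*+o(1)}$. By Hölder's inequality, $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge n^{-a_*-o(1)}$. Therefore $\delta_n(0)\ge\frac12\mathbb E|\Lambda-1|\ge n^{-a_*-o(1)}$.

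*Part 3.* Fix $1<t<\gamma$, and call a vertex of the output *large* if $L_u\ge n^t$. For the empty graph, Markov's inequality shows that a large vertex exists with probability at most $n^{1-t}$. For the star, Chebyshev's inequality shows that the center is large with probability $1-o(1)$. This proves the first statement.

For the second, join users $1$ and $2$ to all the other users, and compare the graphs with and without the edge $\{1,2\}$. Changing two reports changes any $L_u$ by a factor $e^{O(\varepsilon_0)}$. So with probability $1-o(1)$ over the other reports, users $1$ and $2$ are exactly the large vertices, for both values of $y_{12}$.

Consider the test that accepts when there are exactly two large vertices and they are adjacent. On the event above it outputs $y_{12}$. The two graphs affect only the law of $y_{12}$, whose mean changes by $1-2q=\tanh(\varepsilon_0/2)$. So the acceptance probabilities differ by $(1-o(1))\tanh(\varepsilon_0/2)$. ∎

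### 4.2 Optimal release in cut distance

For real $n\times n$ matrices, define
$$\|A\|_\square=\frac1{n^2}\max_{S_1,S_2\subseteq[n]}\Big|\sum_{u\in S_1,\,v\in S_2}A_{uv}\Big|,\qquad d_\square(A,\hat A)=\min_\pi\|A-\pi\hat A\|_\square.$$
We identify a graph with its adjacency matrix.

**Corollary 9.** *Fix $0\le a<1/2$ and $c\ge1$. Let $n$ be sufficiently large, $n^{-a}\le\varepsilon\le\log n$ and $n^{-c}\le\delta\le1/10$. Among $(\varepsilon,\delta)$-node-private algorithms that map a graph $A$ to a real matrix $\hat A$, the least possible value of $\max_A\mathbb E\,d_\square(A,\hat A)$ is $\Theta(1/\sqrt{\log n})$. This rate is attained by rescaling the output of relabeled randomized response. The constants depend only on $a$ and $c$.*

*Proof.* Choose a constant $\gamma>0$ small enough that $a<a_*$ and $b(a)>c$, and let $\varepsilon_0=\sqrt{2\gamma\log n/n}$. Privacy follows from Theorem 8. From the output $Z=\pi y$, form $\hat A_{uv}=(Z_{uv}-q)/(1-2q)$ with zero diagonal.

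The entries of $\pi^{-1}\hat A-A$ above the diagonal are independent, centered and of size $O(1/\varepsilon_0)$. Hoeffding's inequality and a union bound over the $4^n$ choices of $S_1,S_2$ give
$$\mathbb E\,d_\square(A,\hat A)=O\big(1/(\varepsilon_0\sqrt n)\big)=O\big(1/\sqrt{\log n}\big).$$

For the lower bound we use logarithmically many classes, in the spirit of [KV19]. Take $r=\lfloor n/2\rfloor$ *free* users and $d=\lceil20\log n\rceil$ disjoint classes of $g=\lfloor n/(2d)\rfloor$ other users each. Draw $\beta\in\{0,1\}^{r\times d}$ uniformly, and join free user $i$ to all of class $j$ exactly when $\beta_{ij}=1$.

Given the output $\hat A$ of any node-private algorithm, let $\pi$ attain $d_\square(A,\hat A)$. Let $\hat\beta_{ij}$ be the average of $\pi\hat A$ over row $i$ and the columns of class $j$. Let $\varphi$ be the fraction of bits of $\beta$ that are not recovered by rounding $\hat\beta$.

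For vectors $f,f'$ with entries in $[-1,1]$, we have $|f^\top(A-\pi\hat A)f'|\le4n^2d_\square(A,\hat A)$. Let $f'$ equal an independent random sign on each class and vanish elsewhere. Let $f$ have the best signs on the free users and vanish elsewhere. Khintchine's inequality gives
$$4n^2d_\square(A,\hat A)\ge\frac g{\sqrt2}\sum_i\|\beta_i-\hat\beta_i\|_2\ge\frac g{\sqrt{2d}}\sum_i\|\beta_i-\hat\beta_i\|_1\ge\frac{g\,r\,d\,\varphi}{2\sqrt{2d}}.$$
Thus $d_\square(A,\hat A)=\Omega(\varphi/\sqrt d)$, and it remains to show that $\mathbb E\varphi>1/10$.

Changing $\beta_i$ changes only pairs containing user $i$. Conditionally on the other rows $\beta_{-i}$, apply Lemma 3 with $m=2^d$ and $B=e^\varepsilon$. It bounds the mutual information by
$$I(\beta_i;\hat A\mid\beta_{-i})=\mathbb E\log(2^dw_{\beta_i})\le\varepsilon+\log2+2\delta d\log2.$$
The rows are independent and $\pi$ has entropy at most $n\log n$, so
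$$I(\beta;\hat A,\pi)\le r(\varepsilon+\log2+0.14d)+n\log n\le(0.29+o(1))\,rd.$$
The rounded bits are a function of $(\hat A,\pi)$. If $\mathbb E\varphi\le1/10$, Fano's inequality for each bit and concavity of entropy would give $I(\beta;\hat A,\pi)\ge0.36\,rd$, a contradiction. ∎

**Remark 1.** A dense graph sampled from a graphon is within $O(1/\sqrt{\log n})$ of that graphon in cut distance [Lov12, Lemma 10.16]. So the same release estimates an arbitrary graphon at this rate, which Klopp and Verzelen [KV19] proved to be minimax optimal even without privacy.

## 5 Discussion and Future Work

Below the threshold, every isomorphism-invariant statistic of a locally randomized graph is node private, with no further noise or sensitivity analysis. As with shuffling, the guarantee requires that the permutation and the randomizers' coins stay secret. The party that assigns pseudonyms needs only the two names attached to each report, so the contents can be encrypted for the analyst.

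The threshold is also a limitation. It requires so much noise that the release is mainly informative about dense graphs. Theorem 8 shows that no better analysis of randomized response can change this. We have not optimized the constants or the powers of $k$ in Theorem 6, and they are too large for numerical use.

Several questions remain open. Our proofs use one fixed randomizer, whereas [EFM+19] allows randomizers to be chosen adaptively, and we do not know whether adaptivity moves the threshold. For edge privacy we have found the threshold and the high-noise rate, but not the exact exponents in between. Finally, Theorem 4 gives a sufficient condition for a permutation group to amplify privacy, and we do not have a matching necessary condition.
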